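# Limits of Gradient Tracking in Decentralized Langevin Sampling with Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient-tracking Langevin samplers such as GT-DULA, each of $n$ agents estimates the global gradient at the network average from $m$ gradient evaluations per round. The existing analysis reports a mean-square tracking error linear in the step size. We determine what is attainable for large data sets with $L$-smooth terms and a log-Sobolev posterior, when the condition number, gradient noise and initial error are bounded.

Let $h$ be the step size times $L$ and let $D$ be the network diameter, with $hD$ small. Suppose the dimension $d$ is at least a fixed power of $1/h$ and at least logarithmic in the number of data. For $m\ge2$, the minimax error over $\lceil1/h\rceil$ rounds is then of order
$$Ldh\Big(D+\frac{\log^2(1/h)}{nm}\Big).$$
For protocols that evaluate each freshly drawn datum at only one point, it is of order $Ld\big(hD+\sqrt{h/(nm)}\big)$ for every $d\ge3$, provided $hnm\le1$. Both rates allow a warm-up of $1/h$ rounds. The tracking error of mini-batch GT-DULA itself need not vanish as $h\to0$.

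**Keywords:** decentralized Bayesian learning, gradient tracking, Langevin algorithm, minimax lower bounds

## 1. Introduction

Decentralized Langevin algorithms sample a posterior whose data are spread over a network (Parayil et al., 2020). GT-DULA (Bhar et al., 2025) and DIGing-SGLD (Bajwa et al., 2025) replace each local gradient by a running estimate of the global gradient. We start from the convergence proofs for mini-batch GT-DULA, which we call *the source* and whose equations we cite as (S·).

For a fixed network and step size $\alpha$, the source's Theorem 4 bounds the tracking error by geometric transients plus $O(\alpha d)$; see (S38) and (S73). Mini-batching enters the leading term only through the variance of the Lipschitz constants. Such a bound would let a constant batch deliver a nearly exact gradient, however large the data set. We ask whether any algorithm can do so.

**Earlier work.** Alghunaim et al. (2026) prove sharp lower bounds for one particular stochastic gradient-tracking recursion in optimization. The oracle lower bounds of Chatterji et al. (2022) and Ou and Wang (2026) concern the law of a sampler's output. On the algorithmic side, the variance-reduced Langevin guarantees of Kinoshita and Suzuki (2022) deteriorate with the number of data. The error recursion of STORM (Cutkosky and Orabona, 2019) avoids that dependence, but it uses only one-step displacements and gives order $\sqrt\alpha$ on a Langevin path. We know of no earlier algorithm-independent lower bound for tracking along such a path.

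**Contributions.** Under Assumptions 1–3 and for large data sets, we prove the following.

1. Every protocol incurs an error of order $\alpha d\log^2(1/\alpha)$ in high dimension, already on Gaussian posteriors of condition number at most 2. Hence no $O(\alpha d)$ bound holds uniformly in the dimension and the number of data (Theorem 1).
2. A multiscale tracker with a warm-up attains this rate. In high dimension its dependence on batch size, network size and diameter is also optimal (Theorem 2 and Corollary 3).
3. For protocols that access data as GT-DULA does, the optimal order over $\lceil 1/h\rceil$ rounds is $\sqrt\alpha$ in every dimension $d\ge3$ (Theorem 4).

The factor $\log^2$ comes from the nuclear norm of the summation matrix, as it does in differentially private continual counting. We borrow the nuclear-norm method from Li and Miklau (2013) and Henzinger et al. (2023). Our setting differs in that the queries are adaptive matrix–vector products and the algorithm itself steers the path.

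Our estimator adapts dyadic ideas from private counting (Dwork et al., 2010; Xiao et al., 2010), nested variance reduction (Zhou et al., 2018) and dynamic trace estimation (Woodruff et al., 2022). A gap between one-point and multi-point oracles is known in optimization (Arjevani et al., 2023), as are diameter-based lower bounds (Scaman et al., 2017).

## 2. Problem Formulation

Consider $n\ge2$ agents on a connected undirected graph of diameter $D$. Agent $i$ holds functions $F_{i1},\dots,F_{iM}$ on $\mathbb R^d$, and the target is
$$p^*\propto e^{-E},\qquad E\triangleq\frac1{nM}\sum_{i,j}F_{ij}.$$
For a posterior, $F_{ij}$ is the negative log-prior plus $nM$ times the negative log-likelihood of one datum. Fix $L>0$ and $R\ge4$.

**Assumption 1.** Every $\nabla F_{ij}$ is $L$-Lipschitz.

**Assumption 2.** For some $\rho\ge L/R$, the log-Sobolev inequality (LSI) $\mathrm{KL}(p\|p^*)\le\frac1{2\rho}\mathbb E_p\|\nabla\log(p/p^*)\|^2$ holds for all $p$.

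**Assumption 3.** We have $\frac1{nM}\sum_{i,j}\mathbb E_{p^*}\|\nabla F_{ij}\|^2\le RLd$ and $\mathrm{KL}(\mathcal N(0,I/L)\|p^*)\le Rd$.

Let $\mathcal F$ be the class of data sets satisfying these assumptions. Write $h\triangleq\alpha L$ and $b\triangleq nm$.

**Protocols.** A protocol runs in rounds $k\ge-\lfloor1/h\rfloor$, where the negative rounds form an optional warm-up. All agents know the initial point $\bar w_0\sim\mathcal N(0,I/L)$. In round $k$, agent $i$ performs four steps in order.

1. It evaluates at most $m$ gradients $\nabla F_{ij}(u)$, choosing $j$ and $u$ adaptively.
2. If $k\ge0$, it outputs an estimate $g_{i,k}$.
3. It sends arbitrary messages, which its neighbors read in round $k+1$.
4. If $k\ge0$, it draws a fresh $v_{i,k}\sim\mathcal N(0,I)$.

Memory, computation and additional randomness are unrestricted. As in (S39), the network average obeys
$$\bar w_{k+1}=\bar w_k-\alpha G_k+\sqrt{2\alpha}\,\bar v_k,\qquad G_k\triangleq\frac1n\sum_ig_{i,k},\qquad\bar v_k\triangleq\frac1{\sqrt n}\sum_iv_{i,k}.\tag{1}$$
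We put $\bar w_k=\bar w_0$ for $k<0$ and $e_k\triangleq G_k-\nabla E(\bar w_k)$. The worst-agent tracking error and the error of the averaged estimate are
$$\mathcal R_T\triangleq\sup_{\mathcal F}\max_i\frac1{T+1}\sum_{k=0}^T\mathbb E\|g_{i,k}-\nabla E(\bar w_k)\|^2,\qquad\bar{\mathcal R}_T\triangleq\sup_{\mathcal F}\frac1{T+1}\sum_{k=0}^T\mathbb E\|e_k\|^2.$$
The source's criterion, which averages the squared errors over agents, lies between $\bar{\mathcal R}_T$ and $\mathcal R_T$ after normalization.

A protocol is **one-point** if each agent draws its indices uniformly and afresh in every round, with or without replacement, and evaluates each drawn function at a single point of its choice. GT-DULA is a one-point protocol in which $g_{i,k}$ is $n$ times the tracking variable.

**Remark (GT-DULA has an error floor).** Take $L=m=1$, $M$ even, and $F_{ij}(w)=\frac12\|w\|^2+(-1)^j\mathbf 1^\top w$. The GT-DULA estimate $g_{i,k}$ is the newly drawn gradient plus terms fixed before that draw. The point $\bar w_k$ is also fixed before the draw. Therefore
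$$\mathbb E\|g_{i,k}-\nabla E(\bar w_k)\|^2\ge d\qquad\text{for all }i,\ k,\ \alpha.$$
If the reference is instead the network's mini-batch gradient at $\bar w_k$, the bound is $(1-1/n)d$. So the source's $O(\alpha)$ tracking bound fails for fresh mini-batches. The cause is (S29), which applies a Lipschitz bound to gradients of two different batches.

## 3. A Multiscale Tracker

Assume $m\ge2$ and $h\le1/4$. Set $J\triangleq\lfloor\log_2\frac1{2h}\rfloor$, $\tau\triangleq2^J$ and $u_s\triangleq\nabla E(\bar w_s)$. Telescoping the moving averages of $u$ over windows of length $1,2,4,\dots,\tau$ gives
$$u_s=\frac1\tau\sum_{t=0}^{\tau-1}u_{s-t}+\sum_{\ell=0}^{J-1}\frac1{2^{\ell+1}}\sum_{t=0}^{2^\ell-1}\big(u_{s-t}-u_{s-t-2^\ell}\big).\tag{2}$$
On a diffusive path, a difference at lag $2^\ell$ has squared size proportional to $2^\ell$. Since (2) averages $2^\ell$ such differences, every scale is equally costly to estimate.

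For each index $s$, every agent $i$ draws $\lfloor m/2\rfloor$ independent uniform pairs $(j,\ell)\in\{1,\dots,M\}\times\{0,\dots,J-1\}$. Let $\mathcal B_s$ list the resulting $b'\triangleq n\lfloor m/2\rfloor\ge b/3$ triples $(i,j,\ell)$. Define
$$\hat G_s\triangleq\frac1{b'}\sum_{t=0}^{\tau-1}\sum_{(i,j,\ell)\in\mathcal B_{s-t}}\left[\frac{\nabla F_{ij}(\bar w_{s-t})}\tau+\frac{J\,\mathbb 1\{t<2^\ell\}}{2^{\ell+1}}\Big(\nabla F_{ij}(\bar w_{s-t})-\nabla F_{ij}(\bar w_{s-t-2^\ell})\Big)\right].\tag{3}$$
Each triple costs two evaluations, whose results are stored and reused.

For communication, fix a rooted spanning tree of depth at most $D$. By pipelining partial sums to the root and back, a sum of local vectors available in round $k$ reaches every agent in round $k+2D$. The increments in (1) are such sums, so every agent knows $\bar w_s$ in round $s+2D$. It evaluates its part of $\mathcal B_s$ in that round. A second aggregation delivers $\hat G_s$ in round $s+4D$, and every agent outputs
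$$g_{i,k}=\hat G_{k-4D}.\tag{4}$$
The tracker sends two vectors per tree edge in each direction per round and stores $O(\tau+D)$ vectors per agent. It needs at most $2D+\tau$ warm-up rounds.

## 4. Main Results

The letters $c,C$ denote positive universal constants, which we have not optimized.

**Theorem 1.** *Let $hD\le c$ and $T\ge1/h$. Every protocol satisfies*
$$\mathcal R_T\ge c\,Ldh\,D.\tag{5}$$
*Suppose also that $M\ge6mT$, $d\ge C\log(nM)$ and $K\triangleq\min\{d,T\}/(hT)\ge C$. Then every protocol satisfies*
$$\bar{\mathcal R}_T\ge c\,Ldh\,\frac{\log^2K}{nm}.\tag{6}$$
*Both bounds hold on quadratic $F_{ij}$ with Hessians between $LI/2$ and $LI$.*

For $d\ge T$ we have $K=1/h$, whatever the horizon. Thus (6) is not the effect of a dimension-free transient.

**Condition 1.** We have $m\ge2$, $h\le1/4$ and $hR^2\Xi\le1/400$, where $\Xi\triangleq D+J(J+R^2)/(nm)$.

**Theorem 2.** *Under Assumptions 1–3 and Condition 1, the tracker (3)–(4) satisfies, for all $d$, $M$, $i$ and $k\ge0$,*
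$$\mathbb E\|g_{i,k}-\nabla E(\bar w_k)\|^2\le300\,Ldh\,\Xi.\tag{7}$$
*Moreover, $H_k\triangleq\mathrm{KL}(\mathrm{Law}(\bar w_k)\|p^*)$ satisfies*
$$H_k\le e^{-\alpha\rho k}H_0+1200\,(L/\rho)\,dh\,\Xi.\tag{8}$$

**Corollary 3.** *Fix $R\ge4$ and $\eta\in(0,1]$. Let $m\ge2$, $T\ge1/h$, $M\ge6mT$ and $d\ge\max\{h^{1-\eta}T,\ C\log(nM)\}$. If $hD$ is small enough in terms of $R$ and $\eta$, then*
$$\inf_{\text{protocols}}\mathcal R_T\asymp Ldh\Big(D+\frac{\log^2(1/h)}{nm}\Big),$$
*with constants depending only on $R$ and $\eta$.*

At $T=\lceil1/h\rceil$, the first requirement on the dimension reads $d\gtrsim h^{-\eta}$. This includes the scaling $h\asymp1/d$ that the source prescribes for a fixed network and a fixed KL accuracy.

**Theorem 4.** *Let $d\ge3$, $hnm\le1$, $T=\lceil1/h\rceil$ and $M\ge Cn(mT)^2$. Every one-point protocol satisfies*
$$\bar{\mathcal R}_T\ge c\,Ld\sqrt{h/(nm)}.\tag{9}$$
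*If also $hD$ is small enough in terms of $R$, then*
$$\inf_{\text{one-point protocols}}\mathcal R_T\asymp Ld\Big(hD+\sqrt{h/(nm)}\Big),\tag{10}$$
*with constants depending only on $R$.*

In particular, no momentum, filtering or extra communication applied to GT-DULA's mini-batch gradients can beat order $\sqrt h$ in this setting.

## 5. Conclusion

In the regimes above, evaluating a datum at a second point lowers the optimal tracking error from order $\sqrt h$ to order $h\log^2(1/h)$. In high dimension, no protocol improves on the latter.

Our lower bounds concern tracking. They do not imply lower bounds on the KL error, because a sampler can benefit from gradient errors that cancel over time. The exact logarithmic factor for general protocols when $d=h^{-o(1)}$ remains open.

## Proofs of Theorems

The change of variables $w\mapsto\sqrt L\,w$ divides squared gradient errors by $L$ and preserves KL divergences. We therefore take $L=1$ and $\alpha=h$ throughout. For $T\ge1/h$, the network makes at most $b(T+1+1/h)\le N\triangleq3bT$ evaluations up to round $T$.

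### Proof of Theorem 1

In each part we may assume that
$$\frac1{T+1}\sum_{k=0}^T\mathbb E\|e_k\|^2\le d\tag{11}$$
on every quadratic instance considered that lies in $\mathcal F$. Otherwise the claimed bound already holds.

**The diameter term.** Take $F_{ij}(w)=\|w\|^2/2$. By the triangle inequality, some endpoint $i$ of a diameter has $\sum_j\mathrm{dist}(i,j)\ge nD/2$. For $k\ge D$, define
$$\zeta_k\triangleq\sqrt{2\alpha/n}\sum_j\ \sum_{s=k-\mathrm{dist}(i,j)}^{k-1}v_{j,s},\qquad\text{so that}\quad\mathbb E\|\zeta_k\|^2\ge\alpha dD.$$
None of these noise vectors can influence agent $i$ by round $k$. Hence $\zeta_k$ is independent of the pair consisting of $g_{i,k}$ and $\bar w_k+\alpha\sum_{s=k-D}^{k-1}G_s-\zeta_k$. It follows that
$$\mathbb E\Big\|g_{i,k}-\bar w_k-\alpha\sum_{s=k-D}^{k-1}G_s\Big\|^2\ge\alpha dD.$$
Minkowski's inequality and Lemma 5 now give
$$\Big(\sum_{k=D}^T\mathbb E\|g_{i,k}-\bar w_k\|^2\Big)^{1/2}\ge\sqrt{(T-D+1)\alpha dD}-\alpha D\sqrt{60Td}\ge\tfrac12\sqrt{T\alpha dD},$$
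where we used $D/T\le\alpha D\le c$. Since $\nabla E(w)=w$, this proves (5).

**A random instance.** Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. A standard Gaussian element $\Gamma$ of $\mathbb S$ satisfies
$$\mathbb E\Gamma^2=\tfrac{d+1}2I,\qquad\mathbb P\big(\|\Gamma\|_{\rm op}>\sqrt{2d}+t\big)\le2e^{-t^2/2};\tag{12}$$
see Davidson and Szarek (2001) for the tail bound. Let $\Theta$ and the $Z_{ij}$ be independent copies of $\lambda\Gamma$, where $\lambda\triangleq1/(24\sqrt d)$. Set
$$A_{ij}\triangleq\Theta+Z_{ij},\qquad F_{ij}(w)\triangleq\tfrac12w^\top\big(\tfrac34I+A_{ij}\big)w,\qquad\bar A\triangleq\frac1{nM}\sum_{i,j}A_{ij}.$$

Let $\Omega_1$ be the event that $\Theta$ and all $Z_{ij}$ have operator norm at most $1/8$. By (12), $\mathbb P(\Omega_1^c)\le2(nM+1)e^{-d}\le0.01$. On $\Omega_1$, all Hessians lie between $I/2$ and $I$, so the LSI holds with $\rho=1/2$. The two quantities in Assumption 3 are then at most $2d$ and $d$, and the instance belongs to $\mathcal F$.

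**The posterior covariance.** Let $\mathcal T$ be generated by $\bar w_0$, all Langevin noise, all internal randomness and all oracle answers up to round $T$. The path and the estimates up to that round are $\mathcal T$-measurable.

Consider the subspace of those $B\in\mathbb S$ with $Bu=0$ at every point $u$ where $\nabla F_{ij}$ was evaluated. Let $\Pi_{ij}$ be the projection onto its orthogonal complement. The answers for this datum reveal exactly $\Pi_{ij}A_{ij}$. Each evaluation raises the rank of one projection by at most $d$. Thus $\Phi\triangleq\sum_{i,j}\Pi_{ij}$ satisfies
$$\operatorname{tr}\Phi\le dN,\qquad0\preceq\Phi\preceq NI\preceq\tfrac12nM\,I.\tag{13}$$

Each answer is an affine function of the Gaussian vector $(\Theta,(Z_{ij}))$, with coefficients fixed by earlier answers and independent randomness. By induction over the evaluations, its conditional law given $\mathcal T$ is the same as if the realized queries had been fixed in advance. This law is Gaussian, and under it $\Theta$ has covariance $\lambda^2(I+\Phi)^{-1}$ and is independent of the $(I-\Pi_{ij})Z_{ij}$. Moreover,
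$$\bar A=\Big(I-\frac\Phi{nM}\Big)\Theta+\frac1{nM}\sum_{i,j}\Pi_{ij}A_{ij}+\frac1{nM}\sum_{i,j}(I-\Pi_{ij})Z_{ij}.$$
The middle term is $\mathcal T$-measurable. Using (13), we obtain
$$\operatorname{Cov}(\bar A\mid\mathcal T)\succeq\lambda^2\Big(I-\frac\Phi{nM}\Big)^2(I+\Phi)^{-1}\succeq\frac{\lambda^2}4(I+\Phi)^{-1}.\tag{14}$$

**Reduction to the nuclear norm.** Let $X\triangleq[\bar w_1,\dots,\bar w_T]$. Let $Y$ be obtained from the singular value decomposition of $X$ by replacing each nonzero singular value with 1. Define linear maps on $\mathbb S$ by $\mathcal XB=BX$ and $\mathcal YB=BY$. By (12),
$$\operatorname{tr}(\mathcal X\mathcal Y^*)=\mathbb E_\Gamma\langle\Gamma X,\Gamma Y\rangle=\tfrac{d+1}2\|X\|_*,$$
where $\|X\|_*$ is the sum of the singular values of $X$. Since $\mathcal Y$ is a contraction, (12) and (13) also give
$$\operatorname{tr}\big(\mathcal Y(I+\Phi)\mathcal Y^*\big)\le\tfrac{d+1}2T+dN\le2dN.$$
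Applying the Cauchy–Schwarz inequality to $\mathcal X(I+\Phi)^{-1/2}$ and $\mathcal Y(I+\Phi)^{1/2}$ yields
$$\operatorname{tr}\big(\mathcal X(I+\Phi)^{-1}\mathcal X^*\big)\ge\frac{d\,\|X\|_*^2}{8N}.$$
The matrix $[e_1,\dots,e_T]$ equals $-\mathcal X\bar A$ plus a $\mathcal T$-measurable matrix. It is therefore conditionally Gaussian. By (14), its squared norm $S\triangleq\sum_{k=1}^T\|e_k\|^2$ satisfies
$$\mathbb E[S\mid\mathcal T]\ge\frac{\lambda^2d}{32N}\|X\|_*^2.\tag{15}$$

**Conclusion.** Let $\Omega_2\in\mathcal T$ be the event $\|X\|_*\ge\frac1{40}T\sqrt{\alpha d}\log K$. By Lemma 5 and Markov's inequality,
$$\mathbb P\Big(\Omega_1\cap\Big\{\sum_{k<T}\|G_k\|^2>6000Td\Big\}\Big)\le0.01.$$
Lemma 6 then gives $\mathbb P(\Omega_2)\ge0.97$.

Every Gaussian vector $W$, centered or not, has $\mathbb E\|W\|^4\le3(\mathbb E\|W\|^2)^2$. By the Paley–Zygmund inequality, $S\ge\frac12\mathbb E[S\mid\mathcal T]$ with conditional probability at least $1/12$. This event occurs together with $\Omega_1$ and $\Omega_2$ with probability at least $0.97/12-0.01>0.07$. From (15),
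$$(T+1)\bar{\mathcal R}_T\ge\mathbb E[\mathbb 1_{\Omega_1}S]\ge0.07\cdot\frac{\lambda^2d}{64N}\cdot\frac{T^2\alpha d\log^2K}{1600}.$$
Substituting $\lambda^2d=1/576$ and $N=3bT$ proves (6). ∎

### Proof of Theorem 2

Condition 1 implies $2D+\tau\le1/h$, so the warm-up is admissible. It also implies that $\epsilon\triangleq300\alpha\Xi$ lies in $[\alpha,1/4]$. All agents output the same vector, so $g_{i,k}=G_k$. We prove by induction on $k$ that
$$H_s\le Rd\quad(s\le k),\qquad\mathbb E\|e_s\|^2\le\epsilon d\quad(0\le s<k).\tag{16}$$
The case $k=0$ follows from Assumption 3.

**Moments.** The LSI implies $W_2^2(p,p^*)\le\frac2\rho\mathrm{KL}(p\|p^*)$ (Otto and Villani, 2000). With Assumptions 1 and 3, this gives for $s\le k$
$$\frac1{nM}\sum_{i,j}\mathbb E\|\nabla F_{ij}(\bar w_s)\|^2\le2Rd+4R^2d\le5R^2d.\tag{17}$$
Hence $\mathbb E\|G_s\|^2\le10R^2d+2\epsilon d\le11R^2d$ for $0\le s<k$. By (1), for $s\le k$ and $r\ge0$,
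$$\mathbb E\|\bar w_s-\bar w_{s-r}\|^2\le\Delta(r)\triangleq4\alpha dr+22\alpha^2r^2R^2d.\tag{18}$$

**Estimation error.** Let $\mathcal G_s$ be generated by $\bar w_0$, all Langevin noise and the batches of index at most $s$. The path up to index $s$ is $\mathcal G_{s-1}$-measurable, and $\mathcal B_s$ is independent of $\mathcal G_{s-1}$.

The $t$-th summand of (3) therefore has conditional mean, given $\mathcal G_{s-t-1}$, equal to the sum of the terms of (2) with that value of $t$. So $\hat G_s-u_s$ is a sum of martingale differences. The triples within a batch are conditionally independent. Bounding each conditional variance by a second moment gives, for $s\le k$,
$$\mathbb E\|\hat G_s-u_s\|^2\le\frac2{b'}\left[\frac{5R^2d}\tau+J\sum_{\ell=0}^{J-1}\frac{\Delta(2^\ell)}{2^{\ell+2}}\right].$$
Since $1/(4\alpha)<\tau\le1/(2\alpha)$ and $b'\ge b/3$, we get
$$\mathbb E\|\hat G_s-u_s\|^2\le\frac{\alpha d}{b'}\big(40R^2+2J^2+6JR^2\big)\le\frac{150\,\alpha d\,J(J+R^2)}b.\tag{19}$$

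Condition 1 gives $\Delta(4D)\le17\alpha dD$. Writing $e_k=(\hat G_{k-4D}-u_{k-4D})+(u_{k-4D}-u_k)$ and using (18) and (19), we obtain
$$\mathbb E\|e_k\|^2\le\frac{300\,\alpha d\,J(J+R^2)}b+34\alpha dD\le\epsilon d.$$
In particular, $\mathbb E\|G_k\|^2\le11R^2d$ as well.

**The KL recursion.** We use the interpolation argument of Vempala and Wibisono (2019). Let $p_t$ be the law of $x_t\triangleq\bar w_k-tG_k+\sqrt2B_t$ for $0\le t\le\alpha$, where $B$ is an independent Brownian motion. The Fokker–Planck equation gives
$$\frac d{dt}\mathrm{KL}(p_t\|p^*)=-\mathbb E\Big\|\nabla\log\frac{p_t}{p^*}(x_t)\Big\|^2+\mathbb E\Big\langle\nabla\log\frac{p_t}{p^*}(x_t),\ \nabla E(x_t)-G_k\Big\rangle.$$
By Young's inequality and the LSI, the right side is at most
$$-\rho\,\mathrm{KL}(p_t\|p^*)+\mathbb E\|e_k\|^2+\mathbb E\|x_t-\bar w_k\|^2.$$
The last two terms total at most $\epsilon d+2\alpha d+11\alpha^2R^2d\le4\epsilon d$. Integrating over $[0,\alpha]$ yields
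$$H_{k+1}\le e^{-\alpha\rho}H_k+(1-e^{-\alpha\rho})\frac{4\epsilon d}\rho.\tag{20}$$
Since $4\epsilon d/\rho\le Rd$, we have $H_{k+1}\le Rd$. This completes the induction and proves (7). Iterating (20) proves (8). ∎

### Proof of Corollary 3

The hypotheses give $K\ge h^{-\eta}$. Since $D\ge1$, taking $hD$ small enough ensures both $K\ge C$ and Condition 1. The lower bound follows by averaging (5) and (6), using $\mathcal R_T\ge\bar{\mathcal R}_T$. The upper bound is (7). ∎

### Proof of Theorem 4

We use an Assouad-type construction, with a hidden sign in each cell of a fine grid. The path visits many cells, while the evaluations can reveal only a few signs. As before, we may assume (11) on all instances in $\mathcal F$.

**The instance.** Let $\psi(x)\triangleq c_\psi\prod_{l=1}^3\sin^3(\pi x_l)$ on $[0,1]^3$, extended by zero. Choose $c_\psi>0$ so that $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|_{\rm op}\le1/4$. Split off $p\triangleq\lfloor d/3\rfloor\ge d/5$ blocks $w^1,\dots,w^p\in\mathbb R^3$ of $w$. Let $a^2\triangleq c_2\sqrt{\alpha/b}$, with $c_2\le1$ chosen below, and define
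$$F_{ij}(w)\triangleq\tfrac38\|w\|^2+a^2\sum_{q=1}^p\sum_{z\in\mathbb Z^3}\theta_{qz}\,\psi(w^q/a-z)+\xi_{ij}^\top w.$$
The $\theta_{qz}$ are independent uniform signs. The $\xi_{ij}$ are independent $\mathcal N(0,I)$ vectors, with empirical mean $\bar\xi$. All Hessians lie between $I/2$ and $I$, and $\nabla E(0)=\bar\xi$.

For a constant $\delta\le0.01$ chosen below, let
$$\Omega_1\triangleq\Big\{\frac1{nM}\sum_{i,j}\|\xi_{ij}\|^2\le2d,\quad\|\bar\xi\|^2\le\delta a^2d\Big\}.$$
On $\Omega_1$ the instance lies in $\mathcal F$. Indeed, $\mathbb E_{p^*}\|\nabla E\|^2=\mathbb E_{p^*}\operatorname{tr}\nabla^2E\le d$, so the first quantity in Assumption 3 is at most $3d$. The LSI with $\rho=1/2$ bounds the second by $\mathbb E_{\mathcal N(0,I)}\|\nabla E(w)-w\|^2\le9d/4$.

Let $\Omega\subseteq\Omega_1$ be the event that, in addition, no datum is drawn twice up to round $T$. Chebyshev's inequality, Markov's inequality and a union bound give
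$$\mathbb P(\Omega^c)\le\frac2{nMd}+\frac1{\delta a^2nM}+\frac{9nm^2T^2}{2M}\le\delta.\tag{21}$$
The last step holds when $C$ is large in terms of $c_2$ and $\delta$, because $a^2\ge c_2/(bT)$ and $nM\ge C(bT)^2$.

Define an *ideal run* by replacing $\xi_{ij}$ with a fresh Gaussian vector whenever a datum is drawn again. It agrees with the real run on $\Omega$, and all its answers carry independent $\mathcal N(0,I)$ noise. Let $\mathcal T$ be its transcript, defined as in the proof of Theorem 1.

**The path visits many cells.** For a path $x_0,\dots,x_T$ in $\mathbb R^3$, put $O_z\triangleq\sum_{k=1}^T\|\nabla\psi(x_k/a-z)\|^2$. Call the path *spread* if
$$\sum_zO_z\ge c_1T,\qquad\sum_zO_z^2\le C_1T(1+a^2/\alpha).\tag{22}$$
Let $Q$ be the law of a block of (1) with zero drift. By Lemma 7, there are universal $c_1\le1$ and $C_1$ such that $Q(\text{not spread})\le e^{-3020}$.

Fix an instance in $\Omega_1$, and let $P_q$ be the law of block $q$ in the real run. The chain rule, convexity of the KL divergence and Lemma 5 give
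$$\sum_q\mathrm{KL}(P_q\|Q)\le\frac\alpha4\sum_{k<T}\mathbb E\|G_k\|^2\le15\alpha Td\le150p.$$
By data processing, $P(A)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(A))$ for any event $A$. The average over $q$ of $P_q(\text{not spread})$ is thus at most $0.05$. By (21), the corresponding average in the ideal run with a random instance is at most $0.06$.

**Few signs are learned.** Let $\mu_{qz}\triangleq\mathbb E[\theta_{qz}\mid\mathcal T]$. Pinsker's inequality and independence of the signs give
$$\mathbb E\mu_{qz}^2\le2I(\theta_{qz};\mathcal T)\le2I(\theta_{qz};\mathcal T\mid\text{all other signs}).$$
The last mutual information is at most the mean KL divergence from the transcript law to the law obtained by setting $\theta_{qz}=0$. By the chain rule, this equals $\frac{a^2}2\mathbb E\sum_u\|\nabla\psi(u^q/a-z)\|^2$, where $u$ runs over the query points. Summing over $z$ yields $\mathbb E\sum_z\mu_{qz}^2\le a^2N$. Hence, with probability at least $0.9$,
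$$\sum_z\mu_{qz}^2\le30a^2bT.\tag{23}$$

Suppose block $q$ satisfies (22) and (23). Using Cauchy–Schwarz, $|\mu_{qz}|\le1$ and $\alpha b\le1$, we get
$$\sum_zO_z\mu_{qz}^2\le T\sqrt{30C_1(a^2b+a^4b/\alpha)}\le T\sqrt{60C_1c_2}\le\frac{c_1T}2,\tag{24}$$
where we fix $c_2$ so that the last inequality holds.

**The error.** In the ideal run, let $z_k$ be the cell containing $\bar w_k^q/a$. Then
$$e_k^q+\bar\xi^q=y_k^q-a\theta_{qz_k}\nabla\psi(\bar w_k^q/a-z_k),\qquad y_k\triangleq G_k-\tfrac34\bar w_k.$$
Replace the $\mathcal T$-measurable vector $y_k^q$ by its projection onto the ball of radius $a$. This does not increase the norm of the right side. Let $S_q\le4a^2T$ be the sum of the resulting squared norms over $1\le k\le T$. Bounding each term below by its conditional variance gives
$$\mathbb E[S_q\mid\mathcal T]\ge a^2\sum_zO_z(1-\mu_{qz}^2).$$
On average over $q$, (22) and (23) hold together with probability at least $3/4$. By (24), $\sum_q\mathbb ES_q\ge\frac38c_1pa^2T$.

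On $\Omega$ we have $\sum_k\|e_k\|^2\ge\frac12\sum_qS_q-T\|\bar\xi\|^2$. Together with (21) and $d\le5p$, this gives
$$(T+1)\bar{\mathcal R}_T\ge\Big(\frac{3c_1}{16}-2\delta-5\delta\Big)pa^2T.$$
Choosing $\delta=c_1/100$ proves (9). Combining (9) with (5) proves the lower bound in (10).

**The upper bound.** Use the communication scheme of Section 3 with $\tau\triangleq\lceil(\alpha b)^{-1/2}\rceil$. For each index $s$, every agent draws $m$ independent uniform data and evaluates them at $\bar w_s$. Let $\hat G_s$ be the mean of the $b\tau$ gradients with indices $s-\tau+1,\dots,s$.

Under the induction hypothesis (16), the martingale argument and (17)–(18) give
$$\mathbb E\|e_k\|^2\le\frac{10R^2d}{b\tau}+2\Delta(4D+\tau)\le\epsilon d,\qquad\epsilon\triangleq40\alpha D+(10R^2+20)\sqrt{\alpha/b}.$$
Here we take $\alpha D$ small enough that $22R^2\alpha(4D+\tau)\le1$ and $\epsilon\le1/4$. The warm-up is then admissible, and (20) closes the induction as before. ∎

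## Useful Lemmas

**Lemma 5.** *Let $\alpha\le1$, $I/2\preceq\nabla^2E\preceq I$ and $\|\nabla E(0)\|^2\le d$. If (11) holds, then $\sum_{k=0}^T\mathbb E\|G_k\|^2\le60Td$.*

*Proof.* The minimizer $w^*$ of $E$ satisfies $\|w^*\|^2\le4d$. Define $y_0=\bar w_0$ and $y_{k+1}=y_k-\alpha\nabla E(y_k)+\sqrt{2\alpha}\,\bar v_k$. The map $w\mapsto w-\alpha\nabla E(w)$ is $(1-\alpha/2)$-Lipschitz, so
$$\mathbb E\|y_{k+1}-w^*\|^2\le(1-\alpha/2)\,\mathbb E\|y_k-w^*\|^2+2\alpha d.$$
Hence $\mathbb E\|y_k-w^*\|^2\le5d$ for all $k$. Similarly,
$$\|\bar w_{k+1}-y_{k+1}\|\le(1-\alpha/2)\|\bar w_k-y_k\|+\alpha\|e_k\|.$$
Young's convolution inequality gives $\sum_{k=0}^T\|\bar w_k-y_k\|^2\le4\sum_{k=0}^T\|e_k\|^2$. Finally, $\|G_k\|\le\|e_k\|+\|\bar w_k-y_k\|+\|y_k-w^*\|$. By Minkowski's inequality, the required sum is at most $(3+\sqrt5)^2(T+1)d\le60Td$. ∎

**Lemma 6.** *Let $\alpha T\ge1$ and $K=\min\{d,T\}/(\alpha T)\ge C$. There is an event of probability at least $0.99$, depending only on the Langevin noise, on which every drift sequence with $\sum_{k<T}\|G_k\|^2\le6000Td$ gives*
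$$\big\|[\bar w_1,\dots,\bar w_T]\big\|_*\ge\tfrac1{40}T\sqrt{\alpha d}\,\log K.$$

*Proof.* Write $\sigma_\ell$ for the $\ell$-th largest singular value. Let $U$ be the $T\times T$ upper triangular matrix of ones. Its inverse is the difference matrix, whose spectrum gives
$$\sigma_\ell(U)=\Big(2\sin\frac{(2\ell-1)\pi}{4T+2}\Big)^{-1}\in\Big[\frac T{\pi\ell},\ \frac{3T}{2\ell}\Big].$$
Put $V\triangleq[\bar v_0,\dots,\bar v_{T-1}]$, $\mathbf G\triangleq[G_0,\dots,G_{T-1}]$ and $X\triangleq[\bar w_1,\dots,\bar w_T]$. Then (1) reads
$$\sqrt{2\alpha}\,VU=X-\bar w_0\mathbf 1^\top+\alpha\mathbf GU.\tag{25}$$

Let $r\triangleq\lfloor\min\{d/48,T/3\}\rfloor$, and let the columns of $P$ be the first $3r$ left singular vectors of $U$. The matrix $VP$ is a $d\times3r$ standard Gaussian matrix. By Davidson and Szarek (2001), its least singular value is at least $\sqrt d-\sqrt{3r}-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt d/4$ and note that $d\ge K\ge C$. With probability at least $0.99$, we then have
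$$\sigma_{3\ell}(VU)\ge\frac{\sqrt d}2\,\sigma_{3\ell}(U)\ge\frac{T\sqrt d}{6\pi\ell}\qquad\text{for all }\ell\le r.$$

For the drift term,
$$\sigma_{2\ell}(\mathbf GU)\le\sigma_\ell(\mathbf G)\,\sigma_\ell(U)\le\sqrt{\frac{6000Td}\ell}\cdot\frac{3T}{2\ell}.$$
Since $\bar w_0\mathbf 1^\top$ has rank at most one, Weyl's inequality applied to (25) yields
$$\sigma_\ell(X)\ge\sqrt{2\alpha}\,\sigma_{3\ell}(VU)-\alpha\,\sigma_{2\ell}(\mathbf GU)\ge\frac{T\sqrt{\alpha d}}\ell\Big(0.075-117\sqrt{\alpha T/\ell}\Big).$$
For $\ell_0\triangleq\lceil10^8\alpha T\rceil\le\ell\le r$, this is at least $T\sqrt{\alpha d}/(20\ell)$. When $C$ is large, $r/\ell_0\ge\sqrt K$. Summing over $\ell$ proves the claim. ∎

**Lemma 7.** *Let $0<a\le1$. Let $x_0\sim\mathcal N(0,I_3)$, and let $(x_k)$ have independent $\mathcal N(0,2\alpha I_3)$ increments. For every $\varepsilon\in(0,1)$ there are $c_1\in(0,1]$ and $C_1$, depending only on $\varepsilon$, such that (22) holds with probability at least $1-\varepsilon$.*

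*Proof.* The coordinates of $x_k/a$ are independent Gaussians of variance at least 1. Modulo 1, each has density at most $1+(2\pi)^{-1/2}<2$.

Since $\nabla\psi\ne0$ almost everywhere in the unit cube, we can choose $c_1$ so that $\{\|\nabla\psi\|^2<2c_1\}$ has volume at most $\varepsilon/32$ there. Each $x_k/a$ falls in this set modulo $\mathbb Z^3$ with probability at most $\varepsilon/4$. By Markov's inequality, more than half of $x_1,\dots,x_T$ do so with probability at most $\varepsilon/2$. Otherwise, $\sum_zO_z\ge c_1T$.

Next, $\sum_zO_z^2$ is at most the number of pairs $(k,k')$ with $\|x_k-x_{k'}\|_\infty\le a$. At lag $r\ge1$, this event has probability at most $\min\{1,(a^2/(\alpha r))^{3/2}\}$. These bounds sum over $r\ge1$ to at most $3a^2/\alpha$. Hence $\mathbb E\sum_zO_z^2\le T(1+6a^2/\alpha)$. Markov's inequality with $C_1=12/\varepsilon$ completes the proof. ∎
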